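# Online matching with budget refills against a paced optimum

Claude

*Autonomous unpublished manuscript*

## Abstract

In online bipartite matching with budget refills, the offline optimum may save its refills for a long time and then spend them at once. We ask what can be guaranteed against a *$k$-paced* optimum, which never holds more than $k$ units at a node. The algorithm knows $k$, starts with $b_0\ge k$ units per node, and may store up to $K$.

The answer is a renewal function. Let $R(x)$ be the expected number of independent uniform $[0,1]$ variables needed for their sum to exceed $x$. Assume that $K=\infty$, or that $k$ divides $b_0$ and $K$. We give a randomized algorithm with competitive ratio at least $1-1/R(b_0/k)$ for all graphs and refills fixed in advance. This is $0.632$, $0.786$ and $0.850$ for $b_0/k=1,2,3$. If each node receives one unit every $m$ steps over a horizon $T$, with $m\to\infty$ and $m=o(T)$, the best possible ratio tends to $1-1/R(b_0/k)$ when $m=\omega(\sqrt T)$ and to $1-1/R(K/k)$ when $m=o(\sqrt T)$. If refills come in lumps of $k$ units, the same dichotomy holds for deterministic algorithms, with a $k$-sided die in place of the uniform variable, and Balance attains it.

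## 1 Introduction

In online bipartite matching, a graph $G=(U,V,E)$ has $n$ nodes in $U$, known from the start, and requests $V=\{1,\dots,T\}$, which arrive in order with their edges. Each request must be matched on arrival or lost. In advertising, the nodes of $U$ are campaigns, and each match uses one unit of a campaign's budget.

**Matching with refills.** Cherifa, Calauzènes and Perchet [5] let budgets be replenished. In their adversarial model, every node starts with $b_0$ units and gains one unit every $m$ steps. For $m=\omega(\sqrt T)$ they recover the upper bound of $b_0$-matching for deterministic algorithms. For $m=o(\sqrt T)$ they give an upper bound of about $0.733$. In their stochastic model, budgets are capped at $K$, and they study the convergence of the ratio to $1$ as $K$ grows.

**The question.** In the instance behind the bound $0.733$, the optimum leaves a node untouched until it holds order $T/m$ units, and then empties it. A campaign that is funded periodically is not meant to be spent in this way. Suppose that the benchmark must follow the pace of the refills, up to a reserve of $k$ units. How much does an online algorithm then lose, and what are its initial budget and its cap worth?

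**Two renewal functions.** For independent uniform $[0,1]$ variables $\xi_i$, put
$$R(x)=\sum_{j\ge0}\mathbb P(\xi_1+\dots+\xi_j\le x).$$
Define $D_k(b)$ in the same way, with $\xi_i$ uniform on $\{1,\dots,k\}$. Both functions are nondecreasing, vanish at negative arguments, and tend to infinity. Conditioning on $\xi_1$ gives, for real $x\ge0$ and integer $b\ge0$,
$$R(x)=1+\int_{x-1}^xR(y)\,dy,\qquad D_k(b)=1+\frac1k\sum_{i=1}^kD_k(b-i).\tag{1}$$
It is classical that $R(1)=e$, $R(2)=e^2-e$ and $R(x)=2x+\frac23+o(1)$ (see [9, Ch. XI]). Also $D_k(k)=(1+1/k)^k$ and $D_1(b)=b+1$. We set $R(\infty)=D_k(\infty)=\infty$.

**The contributions.** All ratios below are measured against the $k$-paced optimum, with $k\le b_0$ known.

- We give a randomized algorithm, Ladder, with ratio at least $1-1/R(b_0/k)$ for arbitrary refills fixed in advance. It requires that $K\ge b_0+k$ or that $k$ divides $b_0$ (Theorem 1).
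- For periodic unit refills with $m\to\infty$ and $m=o(T)$, we find the limit of the optimal ratio in both regimes of [5], when $K=\infty$ or $k$ divides $b_0$ and $K$ (Theorem 2). Only the initial budget matters when $m=\omega(\sqrt T)$, and only the cap matters when $m=o(\sqrt T)$. In the latter regime and with no cap, the limit is $1$.
- For periodic refills of $k$ units and no cap, we find the minimax regret per node for every number of periods (Theorem 3).
- For refills in lumps of $k$ units, Balance has ratio at least $1-1/D_k(b_0)$, and it is asymptotically the best deterministic algorithm in both regimes (Theorems 4 and 5). For $k=1$ and a large governing budget $B$ (that is, $b_0$ or $K$), the optimal loss is thus $1/(B+1)$ without randomization and about $1/(2B)$ with it.

We also obtain the exact trade-off between flow time and rejections for unit jobs that are dispatched on arrival, when a bound on the optimal flow time is known (Corollary 1).

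## 2 The randomized framework

Without refills, Ranking attains the optimal ratio $1-1/e$ [14]. Azar, Naor and Rom [3] run it in layers, each of which serves a constant fraction of the remaining requests, so extra budget reduces the loss exponentially. With refills, we shall see that the decay is only inversely linear. Feng, Niazadeh and Saberi [10] and Kang, Liu and Udwani [12] approach $1-1/e$ against the unrestricted optimum, for arbitrary replenishment and large initial budgets. Kang and Udwani [13] have a motivation close to ours and study the effect of flexible budgets on the competitive ratio in Adwords.

The closest bounds that we know are those of Choudhury, Das, Garg and Kumar [6] for scheduling with rejections. For unit jobs, they give a deterministic trade-off of order $1/\varepsilon$ between the competitive ratio for maximum flow time and the rejected fraction $\varepsilon$. We determine such trade-offs exactly, including for randomized algorithms.

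Our analysis builds on the randomized primal–dual method of Devanur, Jain and Kleinberg [8]. Charging a request to an earlier match is also used for reusable resources, for example by Cheng [4].

### 2.1 Model

Let $x_{u,t}\in\{0,1\}$ indicate that request $t$ is matched to its neighbor $u$. Each request is matched at most once, and $x_{u,t}\le b_{u,t-1}$, where
$$b_{u,0}=b_0,\qquad b_{u,t}=\min(K,\ b_{u,t-1}-x_{u,t}+\eta_{u,t}).\tag{2}$$
The refills $\eta_{u,t}$ are nonnegative integers, and $b_0\le K\le\infty$. An instance $G$ consists of a graph and its refills. It is fixed before the algorithm makes its random choices.

Fix an integer $1\le k\le b_0$ and put $\alpha=b_0/k$. A matching is **$k$-paced** if
$$\sum_{i=s}^t x_{u,i}\le k+\sum_{i=s}^{t-1}\eta_{u,i}\qquad\text{for all }u\text{ and all }s\le t.\tag{3}$$
This is a burstiness constraint in the sense of Cruz [7]. Unrolling (2) shows that (3) is equivalent to feasibility with initial budget and cap both equal to $k$. In particular, a $k$-paced matching is feasible. Let $\mathrm{OPT}_k(G)$ be the largest size of such a matching, and let
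$$\mathrm{CR}_k(\mathrm{ALG},\mathcal G)=\inf_{G\in\mathcal G}\frac{\mathbb E[\mathrm{ALG}(G)]}{\mathrm{OPT}_k(G)}.$$

The class $\mathcal G^r_{T,m}$ consists of the instances, with any $n$, in which every request has a neighbor and $\eta_{u,t}=r\,\mathbf 1\{m\text{ divides }t\}$. The adversarial model of [5] is $\mathcal G^1_{T,m}$ with $K=\infty$.

### 2.2 Main results

#### 2.2.1 Arbitrary refills

The algorithm represents units of budget by *tokens*. Every node has $k$ *ladders*, and every token stands at a real height on one of them. The *ceiling* is $c=\infty$ if $K=\infty$, and $c=\alpha$ otherwise. All random draws are independent.

> **Algorithm Ladder.**
>
> 1. *Start.* On each ladder, for $i=1,\dots,\lfloor\alpha\rfloor$, put one token at a uniform height in $(i-1,i)$. Put each of the node's $b_0-k\lfloor\alpha\rfloor$ extra tokens on a uniformly chosen ladder of that node, at a uniform height in $(\lfloor\alpha\rfloor,\alpha)$.
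> 2. *Refill.* The $i$-th unit received by a node goes to its ladder $i\bmod k$. All tokens on that ladder rise by $1$, and a new token appears on it at a uniform height in $(0,1)$. Tokens above the ceiling are discarded.
> 3. *Request.* Among the unused, undiscarded tokens of the neighbors, use the highest, if there is one.

For $k=1$ and $K=\infty$, Ladder picks a neighbor of largest budget, and breaks ties by a random rank that a node redraws whenever it is matched. Without refills, this is the rule of [3].

**Theorem 1.** *Suppose that $K\ge b_0+k$ or that $k$ divides $b_0$. Then Ladder is feasible, and on every instance*
$$\mathbb E[\mathrm{Ladder}(G)]\ge\Big(1-\frac1{R(b_0/k)}\Big)\mathrm{OPT}_k(G).$$

***Sketch of proof.*** A token at height $h$ gets the price $R(\alpha-h)/R(\alpha)$. A paced matching can be split among the ladders so that each ladder has at most one request between two rises. A token that stands above what this request would otherwise obtain is sold no later than that request, and hence at no lower a price. Equation (1) shows that these sales cover the prices paid by the benchmark's requests, up to $1/R(\alpha)$ each. See Appendix A.1. ∎

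#### 2.2.2 Regimes $m=\omega(\sqrt T)$ and $m=o(\sqrt T)$

**Theorem 2.** *Fix $k\le b_0\le K$, where $K=\infty$ or $k$ divides both $b_0$ and $K$. Let $T\to\infty$ with $m\to\infty$ and $m=o(T)$. Then, over all randomized online algorithms,*
$$\sup_{\mathrm{ALG}}\mathrm{CR}_k(\mathrm{ALG},\mathcal G^1_{T,m})\longrightarrow\begin{cases}1-1/R(b_0/k)&\text{if }m=\omega(\sqrt T),\\[2pt]1-1/R(K/k)&\text{if }m=o(\sqrt T).\end{cases}$$

***Sketch of proof.*** The triangular graph of [14] offers a random node an approximately exponential load. We repeat it within groups of nodes that share a history, so that successive loads are independent. Each node then does no better than a single store facing i.i.d. exponential demand. The adversary abandons a node once that store has recovered its starting stock $B$, and the fraction of demand lost until then is $1/R(B/k)$. When refills are frequent, the algorithm can afford to let its budgets fill up first, which replaces $b_0$ by $K$. See Appendix A.2. ∎

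Thus a constant upper bound below $1$, in the uncapped model with frequent refills, requires an optimum whose savings are unbounded.

The same tools apply to the scheduling problem of [6]. Unit jobs with integer release dates are presented one at a time, in order of release. Each must at once be rejected or dispatched to one of its eligible machines. The flow time of a job is its completion time minus its release date.

**Corollary 1.** *Let $k$ and $\alpha$ be known positive integers, and consider inputs whose jobs can all be scheduled with flow time at most $k$. Among randomized algorithms that always keep flow times at most $\alpha k$, the smallest worst-case expected fraction of rejected jobs is exactly $1/R(\alpha)$.*

The proof is in Appendix A.3.

#### 2.2.3 A fixed number of periods

The comparison with a single store is also exact over a finite horizon. For independent exponential variables $X_j$ of mean $1$, let
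$$\Lambda_J(w)=\mathbb E\max_{1\le l\le J}\big(X_1+\dots+X_l-(l-1)-w\big)_+.$$

**Theorem 3.** *Let $K=\infty$ and $J\ge1$. Every $G\in\mathcal G^k_{Jm,m}$ with $n$ nodes satisfies*
$$\mathrm{OPT}_k(G)-\mathbb E[\mathrm{Ladder}(G)]\le nk\,\Lambda_J(b_0/k).$$
*For each $\varepsilon>0$ there are $n$ and $m$ for which every algorithm falls short of $\mathrm{OPT}_k$ by at least $nk(\Lambda_J(b_0/k)-\varepsilon)$, in expectation, on some such instance. Moreover,*
$$\Lambda_J(1)=\sum_{l=1}^J\frac{l^le^{-l}}{l!}\sim\sqrt{2J/\pi}.$$

***Sketch of proof.*** We rerun the proof of Theorem 1 with time-dependent prices. The price at height $h$ is the probability that a store with stock $h$ runs out before the horizon. See Appendix A.4. ∎

## 3 The deterministic framework

Kalyanasundaram and Pruhs [11] proved that Balance has the optimal deterministic ratio $1-(1+1/b)^{-b}$ for $b$-matching. Albers and Schubert [2] treat unequal budgets. For the related problem of multi-queue switches, Albers and Schmidt [1] study online algorithms that have larger buffers than the optimum. Our hard instance iterates a form of the construction in [11], and Corollary 2 uses the batching idea of [10].

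### 3.1 Model

We keep (2) and (3). Refills come in *lumps of $k$* if every $\eta_{u,t}$ is a multiple of $k$, which is no restriction when $k=1$. The benchmark may then spend up to $k$ units at a node between consecutive lumps, and carries nothing over. Balance matches each request to a neighbor of largest budget, if that budget is positive, and breaks ties arbitrarily. No divisibility assumption on $b_0$ or $K$ is needed in this section.

### 3.2 Main results

**Theorem 4.** *If refills come in lumps of $k$, then on every instance*
$$\mathrm{Balance}(G)\ge\Big(1-\frac1{D_k(b_0)}\Big)\mathrm{OPT}_k(G).$$

**Theorem 5.** *Fix $k\le b_0\le K\le\infty$. Let $T\to\infty$ with $m\to\infty$ and $m=o(T)$. Then*
$$\sup_{\mathrm{ALG}\text{ deterministic}}\mathrm{CR}_k(\mathrm{ALG},\mathcal G^k_{T,m})\longrightarrow\begin{cases}1-1/D_k(b_0)&\text{if }m=\omega(\sqrt T),\\[2pt]1-1/D_k(K)&\text{if }m=o(\sqrt T),\end{cases}$$
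*and Balance attains both limits.*

***Sketch of proof.*** Prices are now built from $D_k$. An adversary who can predict the algorithm's choices generates geometric loads in place of exponential ones. See Appendices B.1 and B.2. ∎

For $b_0=k$, the first limit is the ratio of [11]. For large $k$, neither randomization nor lumps are needed to approach the guarantee of Theorem 1.

**Corollary 2.** *Let $k\to\infty$, with $b_0/k$ tending to a finite limit $a\ge1$. For any cap $K\ge b_0$ and arbitrary refills, a deterministic algorithm has ratio at least $1-1/R(a)-o(1)$ against $\mathrm{OPT}_k$.*

The proof is in Appendix B.3.

## 4 Conclusion

In the settings above, the worst-case adversary with a paced benchmark is as harmful as independent memoryless demand at each node. The demand is exponential against randomized algorithms and geometric against deterministic ones. We have not determined the randomized ratio when a finite cap is not a multiple of $k$, the deterministic ratio for unit refills and fixed $k\ge2$, or the behavior at $m=\Theta(\sqrt T)$. It is also open whether one algorithm can be optimal for all $k$ at once.

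## A Randomized case

### A.1 Proof of Theorem 1

We check feasibility, split the benchmark among the ladders, prove an inequality valid for general prices, and then choose the prices.

**Feasibility.** Call a token *free* if it has appeared and is neither used nor discarded. If $K=\infty$, the number of free tokens of a node equals its budget.

Let $K<\infty$. Apart from the extra tokens, each ladder has at most one token in each interval $(i-1,i)$. A node therefore has at most $b_0$ free tokens if $k$ divides $b_0$, and at most $k\lceil\alpha\rceil+b_0-k\lfloor\alpha\rfloor=b_0+k$ otherwise. In both cases it has at most $K$. Induction in (2) then shows that the number of free tokens never exceeds the budget.

**Splitting the benchmark.** Suppose that events occur between requests, and that the $i$-th event belongs to ladder $i\bmod\ell$. The events of a ladder cut time into its *periods*, which may be empty.

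**Lemma 1.** *Let $r\ge1$ be an integer, and let $F$ be a set of requests such that, for all $s\le t$,*
$$|F\cap[s,t]|\le r\,(\ell+\text{number of events between }s\text{ and }t).$$
*Then $F$ can be distributed among the $\ell$ ladders with at most $r$ requests in each period of each ladder.*

*Proof.* Let $e(t)$ be the number of events before $t$. For $i\ge1$, the window $\{t:i-\ell\le e(t)\le i-1\}$ is the period of ladder $i\bmod\ell$ that the $i$-th event would end. Request $t$ lies in windows $e(t)+1,\dots,e(t)+\ell$.

Give each window capacity $r$. Since every request sees an interval of windows, Hall's condition need only be checked on intervals $[i,i']$. The requests whose windows all lie in $[i,i']$ satisfy $i-1\le e(t)\le i'-\ell$. At most $i'-i+1-\ell$ events separate the first of them from the last, so at most $r(i'-i+1)$ of them belong to $F$. ∎

Fix an optimal $k$-paced matching. At each node, apply Lemma 1 with $\ell=k$ and $r=1$ to the requests matched to that node, with one event per unit of refill. Every request of the benchmark is now *assigned* to a ladder of a neighbor, with at most one request per period. This assignment does not depend on the random draws.

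**Deleting a token.** Let $h_a(t)$ be the height of token $a$ when request $t$ arrives. We let heights keep rising after use, so $h_a$ depends only on the refills and the draws for $a$. Ties have probability zero, and we break them by a fixed order.

Let $H_t$ be the height of the token used by $t$, with $H_t=0$ if $t$ is unmatched. Let $H_t^{-a}$ be the same quantity in the run where $a$ is deleted and all other tokens keep their heights.

**Lemma 2.** *For every token $a$ and request $t$:*

*(i) $H_t^{-a}\le H_t$.*

*(ii) If $a$ belongs to a neighbor of $t$, has appeared before $t$, and satisfies $H_t^{-a}<h_a(t)\le c$, then $a$ is used by some request $s\le t$.*

*Proof.* We claim that the free set of the deleted run is always contained in that of the true run. Refills and discards preserve this inclusion. If the true run uses a token that is also free in the deleted run, then the deleted run uses it too. Otherwise the true run removes nothing from the smaller set. This proves the claim, and (i) follows.

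For (ii), suppose that $a$ is unused before $t$. The two runs have then made the same choices so far. At time $t$, the token $a$ is free and higher than all its competitors, so it is used. ∎

**The main inequality.** A *tariff* is a family of nonincreasing functions $p_t:[0,\infty)\to[0,1]$ with $p_t(0)=1$, such that the price $p_t(h_a(t))$ of every token is nonincreasing in $t$.

Consider a ladder with periods $1,\dots,J$. Let $A$ be the set of periods $j$ that have an assigned request, and call that request $t_j$. Put $\theta_j=H_{t_j}$ for $j\in A$, and $\theta_j=\infty$ otherwise. Define
$$w_1=\alpha,\qquad z_j=\min(w_j,\theta_j),\qquad w_{j+1}=\min(c,z_j+1).\tag{4}$$

**Lemma 3.** *For every tariff,*
$$\mathrm{OPT}_k-\mathbb E[\mathrm{Ladder}]\le\sum_{\text{ladders}}\mathbb E\sum_{j\in A}\Big(p_{t_j}(z_j)-\int_{z_j}^{w_j}p_{t_j}(h)\,dh\Big).$$

*Proof.* Let $\Pi$ be the sum of $p_t(H_t)$ over matched requests. An unmatched request has $p_t(H_t)=1$, and $z_j\le\theta_j$. Hence
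$$\mathrm{Ladder}=\Pi+\sum_t\big(1-p_t(H_t)\big)\ge\Pi+\mathrm{OPT}_k-\sum_{\text{ladders}}\sum_{j\in A}p_{t_j}(z_j).\tag{5}$$

It remains to bound $\mathbb E\,\Pi$ from below. Define the *position* of a token as its height in period $j$ of its ladder, minus $j$. This does not depend on $j$. Let $\mu_a$ be the joint law of the ladder and position of token $a$. On each ladder, the initial tokens have total density $1$ on $(-1,\alpha-1)$. The token that opens period $j\ge2$ has density $1$ on $(-j,1-j)$. So on each ladder, $\sum_a\mu_a$ is Lebesgue measure on $(-J,\alpha-1)$.

For a ladder $\ell$, put
$$\varphi_\ell(y;H)=\max\{p_{t_j}(y+j):\ j\in A,\ H_{t_j}<y+j\le c\},$$
with $\max\emptyset=0$. This is nonincreasing in the vector $H$. Suppose that $a$ has ladder $\ell$ and position $y$. If $y+j>0$, then $a$ has appeared by period $j$. By Lemma 2(ii), and because its price never increases, $a$ contributes at least $\varphi_\ell(y;H^{-a})$ to $\Pi$.

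The vector $H^{-a}$ is independent of the ladder and position of $a$. Using this first, and then Lemma 2(i) for each fixed $(\ell,y)$, we get
$$\begin{aligned}\mathbb E\,\Pi&\ge\sum_a\int\mathbb E\,\varphi_\ell(y;H^{-a})\,d\mu_a(\ell,y)\\&\ge\sum_a\int\mathbb E\,\varphi_\ell(y;H)\,d\mu_a(\ell,y)=\sum_\ell\mathbb E\int_{-J}^{\alpha-1}\varphi_\ell(y;H)\,dy.\end{aligned}$$

By (4), $w_{j+1}-(j+1)\le z_j-j$. The intervals $(z_j-j,\,w_j-j)$ are therefore disjoint and lie in $(-J,\alpha-1)$. If the $j$-th is nonempty, then $j\in A$ and $z_j=H_{t_j}$, so $\varphi_\ell(y;H)\ge p_{t_j}(y+j)$ on it. The last integral is thus at least $\sum_{j\in A}\int_{z_j}^{w_j}p_{t_j}$. Combining this with (5) proves the lemma. ∎

**The prices.** Put
$$q=\frac1{R(\alpha)},\qquad p(h)=qR(\alpha-h),\qquad P(z)=\int_z^\infty p(h)\,dh.\tag{6}$$
Heights never decrease, so $p_t=p$ is a tariff. The function $P$ vanishes on $[\alpha,\infty)$, and (1) gives
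$$P(z)-P(z+1)=(p(z)-q)_+\qquad(z\ge0).\tag{7}$$
We have $P(w_1)=0$ and $P(w_{j+1})=P(z_j+1)$. Also $z_j=w_j$ for $j\notin A$. Therefore
$$\sum_{j\in A}\int_{z_j}^{w_j}p=\sum_{j=1}^J\big(P(z_j)-P(w_j)\big)\ge\sum_{j=1}^J\big(P(z_j)-P(z_j+1)\big)\ge\sum_{j\in A}\big(p(z_j)-q\big).$$
Each ladder contributes at most $q|A|$ in Lemma 3, and these terms add up to $q\,\mathrm{OPT}_k$. ∎

### A.2 Proof of Theorem 2

We analyze a single store, simulate it by a graph, and place copies of that graph in the periodic model.

**The store.** A $(B,k)$-store facing demands $X_1,\dots,X_J\ge0$ has stocks
$$W_1=B,\qquad Z_j=(W_j-X_j)_+,\qquad W_{j+1}=Z_j+k.$$
Its cumulative sales are $S_i=\sum_{j\le i}\min(X_j,W_j)$. Since $W_i=B+(i-1)k-S_{i-1}$,
$$S_i=\min\big(S_{i-1}+X_i,\ B+(i-1)k\big).\tag{8}$$
By induction, for any numbers $a_j$,
$$\Big[a_j\le X_j\ \text{ and }\ \sum_{l\le j}a_l\le B+(j-1)k\ \text{ for all }j\le i\Big]\ \Longrightarrow\ \sum_{j\le i}a_j\le S_i.\tag{9}$$
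Let $\tau$ be the first $j\le J$ with $W_{j+1}\ge B$, or $J$ if there is none.

**Lemma 4.** *For a $(\beta,1)$-store with $\beta\ge1$ and independent exponential demands of mean $1$,*
$$\mathbb ES_\tau/\mathbb E\tau\to1-1/R(\beta)\qquad\text{as }J\to\infty.$$

*Proof.* Use (6) with $\beta$ in place of $\alpha$. For $0\le w\le\beta$ and $Z=(w-X)_+$,
$$\mathbb E[P(Z)-P(w)]=\int_0^wp(h)e^{-(w-h)}dh=\mathbb E\,p(Z)-e^{-w}.$$
By (7), $\mathbb E[P(Z+1)-P(w)]=q-e^{-w}$. Hence
$$\mathbb E\min(X,w)=1-e^{-w}=1-q+\mathbb E[P(Z+1)-P(w)].$$
The event $\{\tau\ge j\}$ depends only on $X_1,\dots,X_{j-1}$, and it implies $W_j\le\beta$. Summing over $j\le\tau$ gives
$$\mathbb ES_\tau=(1-q)\,\mathbb E\tau+\mathbb EP(W_{\tau+1}).$$
The function $P$ is bounded, and $P(W_{\tau+1})=0$ unless the stock fails to return to $\beta$ within $J$ steps. Any $\lceil2\beta\rceil$ consecutive demands below $1/2$ force a return. So the last term tends to $0$, while $\mathbb E\tau\ge1$. ∎

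**Gadgets.** A *gadget* is a finite set of nodes together with a fixed number $Q$ of requests, arranged in $J$ rounds. All its requests can be matched offline using each node at most $k$ times per round. We call it a *$(B,\gamma)$-gadget* if an online algorithm matches at most $\gamma Q$ of them in expectation, whenever it can use each node at most $B+(j-1)k$ times in the first $j$ rounds, for every $j$.

**Lemma 5.** *For $B\ge k$ and $\gamma>1-1/R(B/k)$, there is a random $(B,\gamma)$-gadget, drawn independently of the algorithm.*

*Proof.* The nodes are the points $u\in\{1,\dots,N\}^J$. Draw independent uniform permutations $\pi_1,\dots,\pi_J$ of $\{1,\dots,N\}$, and give $u$ the label $\lambda=(\pi_1(u_1),\dots,\pi_J(u_J))$. To each label attach a $(B/k,1)$-store with demands
$$X_j(\lambda)=\sum_{l=1}^{\lambda_j}\frac1{N-l+1}.$$
Whether $\tau(\lambda)\ge j$ depends only on the prefix $\sigma=(\lambda_1,\dots,\lambda_{j-1})$. If it holds, call $\sigma$ active.

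Round $j$ has phases $l=1,\dots,N$. In phase $l$, for each active prefix $\sigma$ of length $j-1$, there are $kN^{J-j}$ requests. They are adjacent to all nodes whose label has prefix $\sigma$ and $\lambda_j\ge l$. Offline, give $k$ of them to each node with prefix $\sigma$ and $\lambda_j=l$. This matches every request, and $Q=k\sum_\lambda\tau(\lambda)$.

The requests up to the end of phase $l$ of round $j$ depend only on $\pi_1,\dots,\pi_{j-1}$ and $\pi_j^{-1}(1),\dots,\pi_j^{-1}(l-1)$. Condition on these and on the algorithm's random choices. Fix a label $\lambda$ with active prefix $\sigma$ and $\lambda_j\ge l$. The node that carries it is uniform among the $(N-l+1)N^{J-j}$ neighbors of the requests for $\sigma$. It therefore receives at most $k/(N-l+1)$ requests in this phase, in expectation.

Let $k\,a_j(\lambda)$ be the expected number of requests matched to that node in round $j$. Then $a_j\le X_j$, and $a_j=0$ for $j>\tau$. The budget constraints give $\sum_{l\le j}a_l\le B/k+j-1$. By (9), the algorithm matches at most $k\sum_\lambda S_\tau(\lambda)$ requests in expectation.

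For a uniform label and $N\to\infty$, the vector $(X_1,\dots,X_J)$ converges in law to independent exponentials of mean $1$. For fixed $J$, both $\tau$ and $S_\tau$ are bounded functions of this vector. They are continuous outside finitely many hyperplanes, because the stocks are continuous and piecewise affine. Their means therefore converge. By Lemma 4, it suffices to take $J$ large and then $N$ large. ∎

**Upper bounds.** We argue for $\mathcal G^r_{T,m}$ with $r\in\{1,k\}$, since Appendix B needs $r=k$. Here a period consists of $m$ consecutive requests followed by a refill. Fix a $(B,\gamma)$-gadget.

A *block* consists of $Jk/r$ consecutive periods and carries $\lfloor m/Q\rfloor$ independent copies of the gadget, on nodes of their own. Round $j$ of all copies takes place in period $1+(j-1)k/r$ of the block. Each node thus receives $k$ units between rounds and none during a round. Every other request of the instance is adjacent only to one dummy node.

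A block contributes at least $m-Q$ gadget requests, all of which belong to one $k$-paced matching. If budgets are at most $B$ when the block starts, the algorithm matches at most a fraction $\gamma$ of them in expectation. The dummy node is matched at most $b_0+rT/m$ times in total.

- If $m=\omega(\sqrt T)$, take $B=b_0$ and a single block at the start. It fits because $m=o(T)$. The dummy node contributes $o(m)$.
- If $m=o(\sqrt T)$ and $K<\infty$, take $B=K$ and as many blocks as fit. There are $\Omega(T)$ gadget requests, and the dummy node contributes $o(T)$ because $m\to\infty$.

In both cases, averaging gives a fixed instance with ratio at most $\gamma+o(1)$. Now let $\gamma$ decrease to $1-1/R(B/k)$. For $K=\infty$ in the second regime, the required bound is $1$. It follows from the instance in which every request has a private neighbor.

**Lower bounds.** Theorem 1 covers the first regime. For the second, matching the first request of every period shows that $\mathrm{OPT}_k\ge T/m$.

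Let $B\le K$ be a finite positive multiple of $k$. Match nothing for $B$ periods, after which all budgets are at least $B$. Then run Ladder with initial budget and cap $B$. A paced matching remains paced when restricted to the later requests, so Theorem 1 gives
$$\mathbb E[\mathrm{ALG}]\ge\Big(1-\frac1{R(B/k)}\Big)(\mathrm{OPT}_k-Bm)\ge\Big(1-\frac1{R(B/k)}-\frac{Bm^2}T\Big)\mathrm{OPT}_k.\tag{10}$$
Take $B=K$ if $K$ is finite. Otherwise let $T\to\infty$ and then $B\to\infty$. ∎

### A.3 Proof of Corollary 1

Take $b_0=K=\alpha k$, and give every machine one unit at the end of each time slot. The budget of a machine is then $K$ minus its queue length. First-come first-served processing therefore keeps flow times at most $K$.

A schedule with flow times at most $k$ gives each machine at most $k+i'-i$ jobs released in $[i,i']$, so it is $k$-paced. By Theorem 1, Ladder rejects an expected fraction at most $1/R(\alpha)$.

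Conversely, take the gadget of Lemma 5 with $B=\alpha k$, and release round $j$ at time $(j-1)k$. All jobs can be scheduled with flow time at most $k$. The accepted jobs of the first $j$ rounds must finish by time $B+(j-1)k$, so Lemma 5 applies. ∎

### A.4 Proof of Theorem 3

Let $Y_0=0$ and $Y_i=\max_{1\le l\le i}(X_1+\dots+X_l-l+1)$. For $w\ge0$,
$$\Lambda_i(w)=\mathbb E(Y_i-w)_+=\int_w^\infty\mathbb P(Y_i>h)\,dh,$$
with $\Lambda_0=0$. In law, $Y_i=X+(Y_{i-1}-1)_+$, where $X$ is an independent exponential. For constants $y,z\ge0$ we have $\mathbb E(X+y-z)_+=\mathbb P(X+y>z)+(y-z)_+$. Hence
$$\Lambda_i(z)=\mathbb P(Y_i>z)+\Lambda_{i-1}(z+1).\tag{11}$$

All ladders have the same $J$ periods, if we ignore the refill after the last request. In period $j$, put $i=J-j+1$ and use the price $\mathbb P(Y_i>h)$. This is a tariff, since $\mathbb P(Y_i>0)=1$ and $\mathbb P(Y_i>h)\ge\mathbb P(Y_{i-1}>h+1)$. Here $c=\infty$, so $w_{j+1}=z_j+1$, and (11) gives
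$$\mathbb P(Y_i>z_j)-\int_{z_j}^{w_j}\mathbb P(Y_i>h)\,dh=\Lambda_i(w_j)-\Lambda_{i-1}(w_{j+1}).$$
For $j\notin A$ the left side is nonnegative, so we may add these terms in Lemma 3. The sum then telescopes to $\Lambda_J(\alpha)$ on each of the $nk$ ladders.

For the converse, use the construction of Lemma 5 with $B=b_0$ and with $\tau$ replaced by $J$. Put $n=N^J$ and $m=kn$. Each round fills one period, so $\mathrm{OPT}_k=nkJ$. Any algorithm matches at most $nk\,\mathbb ES_J$ requests in expectation, where the label is uniform. Unrolling (8) gives $S_J=\sum_jX_j-(Y_J-\alpha)_+$. Since $S_J$ is bounded and continuous, $\mathbb ES_J\to J-\Lambda_J(\alpha)$ as $N\to\infty$.

Finally, a random walk $\Sigma_l$ with i.i.d. integrable steps satisfies $\mathbb E\max_{l\le J}(\Sigma_l)_+=\sum_{l\le J}\mathbb E(\Sigma_l)_+/l$ by [15]. Take steps $X_j-1$, for which $\mathbb E(\Sigma_l)_+=l^le^{-l}/(l-1)!$. This gives the formula for $\Lambda_J(1)$, and Stirling's formula gives its asymptotics. ∎

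## B Deterministic case

### B.1 Proof of Theorem 4

We prove a slightly more general statement. The lumps received by a node cut time into its periods, and simultaneous lumps create empty periods.

**Lemma 6.** *Let refills come in lumps of $r$, let the starting budgets $b_{u,0}\le K$ be arbitrary, and let $0\le B\le K$ be an integer. Let $M$ be an assignment of some requests to neighbors, with at most $r$ requests in each period of each node. Then*
$$\mathrm{Balance}\ge\Big(1-\frac1{D_r(B)}\Big)|M|-\sum_u(B-b_{u,0})_+.$$

*Proof.* Put $q=1/D_r(B)$, $p(b)=qD_r(B-b)$ and $P(z)=\sum_{b>z}p(b)$. Then $0\le P(z)\le(B-z)_+$, and (1) gives
$$P(z)-P(z+r)=r\,(p(z)-q)_+\qquad(z\ge0).\tag{12}$$
Let $H_t$ be the largest budget among the neighbors of $t$ when it arrives, or $0$ if it has none. Let $\Pi_u$ be the sum of $p(H_t)$ over the requests that Balance matches to $u$. As in (5),
$$\mathrm{Balance}\ge\sum_u\Pi_u+\sum_{(u,t)\in M}\big(1-p(H_t)\big).$$

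Let $w_j$ and $z_j$ be the budgets of $u$ at the start and at the end of its period $j$. Since $K\ge B$, we have $P(w_{j+1})=P(z_j+r)$. By (12),
$$\Pi_u=\sum_j\big(P(z_j)-P(w_j)\big)\ge\sum_jr\,(p(z_j)-q)_+-P(b_{u,0}).$$
In period $j$, the assignment $M$ gives $u$ at most $r$ requests, and each has $H_t\ge z_j$. Hence
$$\Pi_u\ge\sum_{t:(u,t)\in M}\big(p(H_t)-q\big)-P(b_{u,0}).$$
Summing over $u$ proves the lemma. ∎

Theorem 4 is the case $r=k$, $B=b_0$.

### B.2 Proof of Theorem 5

**Lower bounds.** Theorem 4 covers the first regime. For the second, fix a finite $B\le K$ and apply Lemma 6 after the first $B$ periods. Without matches, every budget would then be at least $B$, and each match lowers a later budget by at most one. So $\sum_u(B-b_u)_+$ is at most the number of matches already made. Adding those matches back gives
$$\mathrm{Balance}\ge\big(1-1/D_k(B)\big)(\mathrm{OPT}_k-Bm).$$
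We conclude as in (10).

**Upper bounds.** It suffices to build a $(B,\gamma)$-gadget for every integer $B\ge k$ and every $\gamma>1-1/D_k(B)$. The gadget may adapt to the algorithm's choices, since a deterministic algorithm can be simulated in advance. The block construction of Appendix A.2, with $r=k$, then applies unchanged.

First consider a $(B,k)$-store with independent geometric demands, $\mathbb P(X\ge i)=(k/(k+1))^i$ for $i\ge0$. They satisfy
$$\mathbb EX=k,\qquad\mathbb P(X\ge i+1)=k\,\mathbb P(X=i),\qquad\mathbb E(X-w)_+=k\,\mathbb P(X\ge w).$$
Take $p,P,q$ from Lemma 6 with $r=k$. For an integer $0\le w\le B$ and $Z=(w-X)_+$,
$$\mathbb E[P(Z)-P(w)]=\sum_{b=1}^wp(b)\,\mathbb P(X\ge w-b+1)=k\,\mathbb E\,p(Z)-\mathbb E(X-w)_+.$$
With (12), this gives $\mathbb E\min(X,w)=k(1-q)+\mathbb E[P(Z+k)-P(w)]$. Summing up to $\tau$, we obtain
$$\mathbb ES_\tau=(1-q)\,\mathbb E\sum_{j\le\tau}X_j+\mathbb EP(W_{\tau+1}).$$
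The last term tends to $0$ as $J\to\infty$, because $B$ consecutive zero demands force a return to $B$. So for large $J$,
$$\mathbb ES_\tau<\gamma\,\mathbb E\sum_{j\le\tau}X_j.\tag{13}$$
By dominated convergence, (13) still holds when the demands are truncated to $\min(X_j,L)$, for a large integer $L$.

We now generate these truncated demands on $(k+1)^{LJ}$ nodes. Each request will be *offered* to exactly one node, and the demand $X_j$ of a node is its number of offers in round $j$. A node takes part in round $j$ if its store has $\tau\ge j$. Group the participating nodes by $(X_1,\dots,X_{j-1})$, and run $L$ stages in each group.

At each stage, divide the nodes not yet retired from this round into teams of $k+1$. Treat each team as follows.

1. Send $k$ requests in turn. Each is adjacent to the members that have had no offer in this stage.
2. Count a request as offered to the node that the algorithm matches it to. If it is unmatched, count it as offered to an arbitrary neighbor.
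3. One member has had no offer, and it is adjacent to all $k$ requests. Give them to it offline, and retire it from this round.

The number of nodes ensures that every division into teams is exact. Each stage retires a fraction $1/(k+1)$ of the remaining nodes and gives one offer to each of the others. For a uniformly chosen node, the demands up to $\tau$ therefore have the law of independent truncated geometric variables stopped at $\tau$.

The gadget has $Q=(k+1)^{LJ}\,\mathbb E\sum_{j\le\tau}X_j$ requests. All are matched offline, with at most $k$ per node and round. The algorithm matches a node only to requests offered to it. By (9) and (13), it matches at most $(k+1)^{LJ}\,\mathbb ES_\tau<\gamma Q$ requests. ∎

### B.3 Proof of Corollary 2

Put $r=\lceil\sqrt k\rceil$, $\ell=\lceil k/r\rceil+1$ and $B=\lfloor(b_0-r)/\ell\rfloor$. Replace each node by $\ell$ copies, each with initial budget and cap $B$. Each time the node has received $r$ further units, give a lump of $r$ to the next copy in cyclic order. Run Balance on the copies.

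Suppose that between requests $s$ and $t$ the node receives $\eta$ units and issues $\nu$ lumps. Then $|\eta-r\nu|<r$. During $[s,t]$, its copies are matched at most $\ell B+r\nu\le b_0+\eta$ times. The matching is thus $b_0$-paced, and hence feasible.

During the same interval, a $k$-paced matching uses the node at most $k+\eta\le r(\ell+\nu)$ times. By Lemma 1, its requests can be distributed among the copies with at most $r$ per period. Lemma 6 then gives the ratio $1-1/D_r(B)$.

Finally, $B/r\to a$. Represent a die roll as $\lceil r\xi\rceil$, with $\xi$ uniform on $[0,1]$. Then
$$D_r(B)\ge\sum_{j\ge0}\mathbb P\big(\xi_1+\dots+\xi_j\le(B-j)/r\big),$$
and Fatou's lemma gives $\liminf D_r(B)\ge R(a)$. ∎
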